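# How much information pooling does anisotropy require? Hyperbolic wavelet estimators in fixed and growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block thresholding in a hyperbolic wavelet basis adapts to an unknown anisotropy without logarithmic loss. We ask how many coefficients must be pooled to achieve this, and which ones, when the dimension $d$ may grow. Let $n\asymp\log\varepsilon^{-1}$ be the critical resolution at noise level $\varepsilon$. For every $L$ we determine, up to constants that do not depend on $d$, the best quadratic risk of a rule that estimates each coefficient from $L$ empirical coefficients. If the harmonic sum of the smoothness is known and $d$ is fixed, the necessary and sufficient amount of pooling is of order $\log\log\varepsilon^{-1}$. Horizontal pooling breaks down at $d\sim n$, and from $d=2n$ on it is no better than term-by-term thresholding. Pooling along ancestors and descendants then lowers the price of adaptation by a factor of order exactly $\sqrt n$. When $d$ is a power of the sample size, the minimax rate requires pooling of order $d^2/\sqrt n$ coefficients. The least favourable signals are antichains that are also error-correcting codes, and the matching estimator rests on a weighted Sperner-type inequality.

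**Keywords and phrases:** Anisotropy, block thresholding, curse of dimensionality, hyperbolic wavelets, information pooling, Sperner theory.

## 1. Introduction

A multivariate function can be much smoother in some directions than in others. Hyperbolic wavelet bases are suited to such functions because one basis serves every anisotropy (Neumann and von Sachs, 1997; Neumann, 2000). Autin, Claeskens and Freyermuth (2015), henceforth ACF, compared several estimators in these bases. They singled out a *semi-adaptive* problem, in which the harmonic sum $\gamma$ of the directional smoothnesses is known but the anisotropy is not. Their linear estimator loses a logarithmic factor whose exponent grows with $d$, and hard thresholding loses one whose exponent does not. Thresholding horizontal blocks of about $\log\varepsilon^{-1}$ coefficients loses nothing. They conclude that horizontal pooling remains effective in high dimension, unlike the tree-structured rules of Autin et al. (2014).

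These results treat $d$ as a constant and concern particular estimators. We ask what the best rule can achieve with a given amount and shape of pooling, uniformly in $d$. Write the maximal risk as $(\kappa\varepsilon^2)^{2\gamma/(1+2\gamma)}$ and call $\kappa$ the *price*. Let $2^n\asymp\varepsilon^{-2/(1+2\gamma)}$. Our main result is that the best price among rules pooling $L$ coefficients is

$$
\kappa\asymp1+\frac{\log\binom{n+d}{d}}{\min\big\{L,\ n^{q+1/2}\max(1,\,nL/d^{q+1})\big\}},\qquad q=\Big\lfloor\frac{\log L}{\log d}\Big\rfloor .
$$

The numerator is the logarithm of the number of competing anisotropies. The denominator is the number of pooled coefficients that can be made useful against the worst signal. In high dimension it is a staircase function of $L$ with long flat steps. We also show that horizontal pooling stops working at $d\sim n$. Beyond that point vertical pooling is strictly better, but neither attains the minimax rate.

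The closest earlier result is that of Cai (2008). In one dimension he proved that separable rules cannot adapt between different rates, and that adaptation requires pooling a logarithmic number of coefficients. The block rule of Cai (1999) attains this bound. Here all the competing classes have the same rate, and the positions of the pooled coefficients matter as well as their number. An iterated logarithm at known harmonic smoothness appeared earlier for pointwise loss, where it affects all estimators (Klutchnikoff, 2005). Horizontal and vertical blocks were combined by Cai and Low (2005). Other work on anisotropy includes model selection in hyperbolic bases (Akakpo, 2017), estimation with many variables (Ingster and Stepanova, 2011; Okumoto and Suzuki, 2022) and universal recovery from samples (Adcock and Gupta, 2026). We know of no earlier bounds on pooling in growing dimension. Our combinatorial tool is a weighted form of the bound of Gunby et al. (2023) on antichain codes, proved by a different method.

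Sections 2 and 3 introduce the basis and the model. Section 4 gives the limitations of horizontal and vertical pooling. Section 5 presents a new estimator and the main theorem, and Section 6 discusses their scope. The proofs are in the Appendix.

## 2. The $d$-variate hyperbolic wavelet basis

Take a periodized orthonormal wavelet basis of $L_2([0,1])$ and number it by $e_0=1$ and $e_{2^j+k}=\psi_{j,k}$ for $0\le k<2^j$. The hyperbolic basis consists of the functions $e_\nu=e_{\nu_1}\otimes\dots\otimes e_{\nu_d}$, $\nu\in\mathbb N^d$.

The *level* of $\nu$ is the vector $\ell(\nu)$ with coordinates $\ell_u=\lceil\log_2(\nu_u+1)\rceil$. Its *orientation* is the set $\operatorname{supp}\nu=\{u:\nu_u\ne0\}$. For $m\in\mathbb N^d$ put $|m|=\sum_um_u$, and define boxes and hyperbolic crosses by

$$
B_m=\{\nu:\ \ell_u(\nu)\le m_u\text{ for all }u\},\qquad \mathbb X_r=\{\nu:\ |\ell(\nu)|\le r\}.
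$$

The box $B_m$ has $2^{|m|}$ elements, divided among $\prod_u(m_u+1)$ levels. It indexes a basis of the multiresolution space $V_{m_1}\otimes\dots\otimes V_{m_d}$.

## 3. Theoretical model and pooling rules

In the Gaussian white noise model we observe

$$
y_\nu=\theta_\nu+\varepsilon\xi_\nu,\qquad\nu\in\mathbb N^d,
$$

where $\theta_\nu=\langle f,e_\nu\rangle$ and the $\xi_\nu$ are independent standard normal variables. The loss is $\|\hat\theta-\theta\|^2=\|\hat f-f\|_2^2$.

**Definition 3.1.** Let $s\in(0,\infty)^d$ have harmonic sum $(\sum_us_u^{-1})^{-1}=\gamma$. Put $m_u(t)=\lfloor\gamma t/s_u\rfloor$, so that $|m(t)|\le t$, and

$$
H^s=\Big\{\theta:\ \sum_{\nu\notin B_{m(t)}}\theta_\nu^2\le2^{-2\gamma t}\text{ for all }t\ge0\Big\}.
$$

We denote by $\mathcal H_\gamma$ the union of the $H^s$ over all $s$ with harmonic sum $\gamma$.

The set $H^s$ is a ball of the H-body of ACF for $p=2$. Its normalization matters when $d$ grows. We use the one in which a box with $2^t$ elements leaves squared bias at most $2^{-2\gamma t}$ in every dimension. We shall use the following fact repeatedly:

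$$
|m|\le r,\quad \theta\text{ supported in }B_m,\quad\|\theta\|^2\le2^{-2\gamma(r+1)}\quad\Longrightarrow\quad\theta\in\mathcal H_\gamma. \tag{1}
$$

To check it, enlarge $m$ until $|m|=r$ and take $\gamma/s_u=(m_u+1/d)/(r+1)$.

**Definition 3.2.** A *pooling rule* may use a random variable $U$ independent of the data. It assigns to each $\nu$ a set $N_\nu=N_\nu(U)$ of indices, and $\hat\theta_\nu$ is an arbitrary measurable function of $U$ and $(y_\mu)_{\mu\in N_\nu}$. We consider three classes.

- $\mathcal P_L$: every $N_\nu$ has at most $L$ elements, in arbitrary positions.
- $\mathcal O$: every $\mu\in N_\nu$ has the same orientation as $\nu$.
- $\mathcal N$: the orientation of every $\mu\in N_\nu$ contains, or is contained in, that of $\nu$.

The *price* $\kappa(\mathcal E)$ of a class $\mathcal E$ is defined by

$$
\inf_{\hat\theta\in\mathcal E}\ \sup_{\theta\in\mathcal H_\gamma}\mathbb E\|\hat\theta-\theta\|^2=\big(\kappa(\mathcal E)\,\varepsilon^2\big)^{\frac{2\gamma}{1+2\gamma}}.
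$$

Neither $\mathcal O$ nor $\mathcal N$ limits the size of $N_\nu$. The class $\mathcal O$ contains all horizontal block rules and the four estimators of Section 5 of ACF. The class $\mathcal N$ also contains every rule that uses the ancestors and descendants of a coefficient across orientations.

Throughout we put

$$
n=\Big\lfloor\frac{2\log_2\varepsilon^{-1}}{1+2\gamma}\Big\rfloor,\qquad\Lambda=\log\binom{n+d}d,
$$

and we assume, for a fixed integer $b\ge1$, that

$$
2\le d\le\exp(n^b). \tag{2}
$$

This allows $d$ to be any power of $\varepsilon^{-1}$. There are $e^\Lambda$ boxes with $|m|\le n$, and $\log n\le\Lambda\le n^{b+2}$. Moreover $\Lambda\asymp d\log(2n/d)$ if $d\le n$, and $\Lambda\asymp n\log(2d/n)$ if $d\ge n$.

Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $\gamma$ and $b$. All statements hold for $\varepsilon$ below a bound depending on the same quantities.

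## 4. Limitations of horizontal and vertical pooling

### 4.1. Pooling within an orientation

**Theorem 4.1.**

1. *If $d\le n-4\log n$, then $\kappa(\mathcal O)\asymp1$, and horizontal block thresholding attains this order.*
2. *If $d\ge n$, then $\kappa(\mathcal O)\gtrsim n\log(d/n)$.*
3. *If $d\ge2n$, then $\kappa(\mathcal O)\asymp n\log(d/n)$, and term-by-term hard thresholding attains this order.*

The conclusion of ACF therefore survives almost up to $d=n$, and fails as soon as $d-n\to\infty$. The obstruction is a function of about $n$ unknown variables that uses only $e_0$ and $e_1$ in each of them. It has a single coefficient in each of its orientations, so there is nothing to pool.

### 4.2. Pooling along ancestors and descendants

The coefficients of such a function are indexed by the subsets of an unknown set of variables. One can pool along chains of subsets, but the signal may sit on an antichain. By Sperner's theorem, the largest antichain has relative size of order $n^{-1/2}$. This determines the gain.

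**Theorem 4.2.** *If $d\ge2n$, then $\kappa(\mathcal N)\asymp\sqrt n\,\log(d/n)$.*

## 5. Optimal pooling

To do better, a rule must also consult orientations obtained by *exchanging* variables. This is expensive, because an incoming variable is relevant with probability only about $n/d$.

### 5.1. A thresholding estimator with exchanges

The estimator depends on a constant $\delta\in(0,1/2]$, an integer $\bar r\le n$ and a threshold $\lambda\in[\Lambda,n^{b+3}]$. It also depends on integers $\beta,w,p$ and a real number $M$ such that

$$
1\le\beta\le\lambda,\quad 1\le w\le\sqrt n,\quad 0\le p\le b+3,\quad 1\le M\le n^p,\quad wM\le\lambda .
$$

Call a finite set $D$ of indices *active* if

$$
\sum_{\mu\in D}y_\mu^2>4\varepsilon^2(2|D|+9\lambda).
$$

Partition each level into blocks of size $\beta$, allowing one smaller block.

Next split $\{1,\dots,d\}$ into $G_1$ and $G_2$ by independent fair coin tosses. For $h\in\{1,2\}$ and $\nu\in\mathbb X_{\bar r}$, put $T_h(\nu)=\{u\in G_h:\nu_u=1\}$ and $k=|T_h(\nu)|$. An *$(i,i')$-move* changes $i$ coordinates in $G_h$ from $1$ to $0$, and $i'$ others in $G_h$ from $0$ to $1$. Set $\pi_h(\nu,\nu)=1$. If $k\ge\delta n/24$, also set

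$$
\pi_h(\nu,\mu)=\begin{cases}M\big/\binom ki&\text{if an }(i,0)\text{-move takes }\nu\text{ to }\mu,\quad 2p+1\le i\le w,\\[2pt] Mn^{-p-i}&\text{if an }(i,i)\text{-move takes }\nu\text{ to }\mu,\quad 1\le i\le p.\end{cases}
$$

All other values of $\pi_h$ are zero, and for large $n$ all values are at most one. Form a set $N_\nu^h$ by including each $\mu$ independently with probability $\pi_h(\nu,\mu)$. There are at most $(nd)^i$ moves of type $(i,i)$, so the expected size of $N^h_\nu$ is at most

$$
\bar L=1+wM+2M(d/n)^p.
$$

**Definition 5.1.** The *exchange estimator* sets $\hat\theta_\nu=y_\nu$ if $\nu\in\mathbb X_{\bar r}$ and at least one of the following conditions holds. Otherwise it sets $\hat\theta_\nu=0$.

- (a) The block of $\nu$ is active.
- (b) For each $h\in\{1,2\}$, we have $|N^h_\nu|\le2\bar L$, and $N_\nu^h\cap B_m$ is active for some $m$ with $|m|\le n$.

The *horizontal estimator* uses condition (a) only.

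The exchange estimator pools at most $\beta+4\bar L$ coefficients. The two tests in (b) prevent an index from being kept merely because it lies next to the signal: an irrelevant variable stays in place throughout one of them.

The analysis rests on an inequality for functions $x$ on the subsets of a set $A$ with $|A|=a$. Let $\partial_ix(T)$ be the mean of $x$ over the subsets of $T$ with $i$ fewer elements, and zero if $i>|T|$. Let $W^-x(T)$ be the expected value of $x$ after removing $p$ random elements from $T$ and then adding $p$ random elements of the new complement. Define $W^+$ in the same way, adding first and removing afterwards. Put

$$
Q=\sum_{i=2p+1}^w\partial_i+\tfrac12(W^-+W^+).
$$

**Lemma 5.1.** *Let $p\ge0$, $w\ge1$ and $a\ge\max(1,4p)$ be integers. Let $x\ge0$ vanish unless $a/4\le|T|\le3a/4$. There is an absolute constant $C$ such that, for all $\eta>0$,*

$$
\sum_{T}x(T)\,\mathbf 1\{Qx(T)\le\eta\}\le C(2p+1)\,\eta\,2^a\Big(\frac1w+\frac1{\sqrt a}\Big).
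$$

Thus little energy can sit on coefficients whose neighbours have little energy. Suppose that $x$ is the indicator of an antichain with minimum Hamming distance at least $2p+1$. Then $Qx=O(a^{-p})$ on its support, and the lemma returns the bound $O(2^aa^{-p-1/2})$ of Gunby et al. (2023). Estimation requires the version for arbitrary $x$.

**Proposition 5.1.** *Let $r$ be an integer with $\delta n\le r\le\bar r$ and $\lambda\ge\Lambda+\bar r-r$. The maximal risk over $\mathcal H_\gamma$ is at most*

$$
C\Big[2^{-2\gamma r}+\varepsilon^22^r\Big(1+\frac\lambda\beta+\lambda\,\omega\Big)\Big],
$$

*where $\omega=(3/4)^{(r-d)_+}$ for the horizontal estimator and $\omega=1/(wM)$ for the exchange estimator. Here $n$ may be any sufficiently large integer satisfying (2), and $C$ depends only on $\gamma,b,\delta$.*

### 5.2. Semi-adaptive case

For an integer $L\ge1$, put $q=\lfloor\log L/\log d\rfloor$ and

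$$
L_{\rm eff}=\min\Big\{L,\ n^{q+1/2}\max\Big(1,\frac{nL}{d^{q+1}}\Big)\Big\}.
$$

**Theorem 5.1.** *Uniformly in $L\ge1$ and in $d$ satisfying (2),*

$$
\kappa(\mathcal P_L)\asymp1+\frac{\Lambda}{L_{\rm eff}}.
$$

*The price of the class of all estimators is of order one.*

Every loss in Theorems 4.1, 4.2 and 5.1 is therefore caused by the restriction on pooling.

**Corollary 5.1.** *As $\varepsilon\to0$, the class $\mathcal P_L$ attains the minimax rate if and only if $L^*=O(L)$, where*

$$
L^*=\begin{cases}\Lambda&\text{if }d\le n^{3/2},\\ n^{-1/2}\,d\log d&\text{if }n^{3/2}\le d\le e^{\sqrt n},\\ n^{-3/2}\,d^2\log d&\text{if }\sqrt n\ll\log d\le n^{3/2}.\end{cases}
$$

*In particular, $L^*\asymp\log\log\varepsilon^{-1}$ for each fixed $d$, and $L^*\asymp d^2/\sqrt n$ when $d$ is a fixed power of $\varepsilon^{-1}$.*

### 5.3. Adaptive case

**Theorem 5.2.** *Let $0<\gamma_0<\gamma_1$, and compute $n$, $\Lambda$ and $L_{\rm eff}$ from $\gamma_0$. There is a single rule in $\mathcal P_L$ whose price on $\mathcal H_\gamma$ is*

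$$
O\Big(1+\frac{\Lambda+n}{L_{\rm eff}}\Big)\qquad\text{for every }\gamma\in[\gamma_0,\gamma_1],
$$

*with constants also depending on $\gamma_0,\gamma_1$. If $d\ge n$, this order is optimal for each $\gamma$, even among rules in $\mathcal P_L$ that know $\gamma$.*

### 5.4. Comparison of the results

**Table 1.** *Order of the price of an unknown anisotropy.*

| Class of rules | $d$ fixed | $d\le n-4\log n$ | $d\ge2n$ |
|---|---|---|---|
| Term by term | $\log n$ | $d\log(2n/d)$ | $n\log(d/n)$ |
| One orientation, $\mathcal O$ | $1$ | $1$ | $n\log(d/n)$ |
| Nested orientations, $\mathcal N$ | $1$ | $1$ | $\sqrt n\log(d/n)$ |
| With exchanges | $1$ | $1$ | $1$ |

Linear rules $\hat\theta=Ry$ are covered by a standard argument. Apply (1) to signals with one nonzero coefficient, and distinguish whether or not $R_{\nu\nu}\ge1/2$ throughout $\mathbb X_r$. For every $r$, the maximal risk is then at least $\frac14\min(2^{-2\gamma(r+1)},\varepsilon^2|\mathbb X_r|)$. For fixed $d$ we have $|\mathbb X_r|\asymp2^rr^{d-1}$, so the price $n^{d-1}$ of the linear semi-adaptive estimator of ACF cannot be improved by any linear rule.

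## 6. Discussion

In fixed dimension, an unknown anisotropy requires exponentially less pooling than an unknown rate. When $d\gg n^{3/2}$, the main difficulty is to find informative neighbours. For instance, increasing $L$ from $\sqrt n$ to $d/n$ leaves the order of the price unchanged.

Our results concern quadratic loss, and the location of the transitions depends on the normalization in Definition 3.1. We have not determined $\kappa(\mathcal O)$ throughout the window $n-4\log n<d<2n$. The exchange estimator is randomized and scans over boxes, and we make no claim about its computational cost. The lower bounds cover deterministic and randomized rules alike.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line. For $1\le\rho\le n^{b+4}$, let $r(\rho)$ be the largest integer $r$ with $2^{(1+2\gamma)r}\le(\rho\varepsilon^2)^{-1}$. Then $r=r(\rho)$ satisfies

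$$
n/2\le r\le n,\qquad 2^{-2\gamma r}\asymp\rho\,\varepsilon^22^r\asymp(\rho\varepsilon^2)^{\frac{2\gamma}{1+2\gamma}}. \tag{3}
$$

Except in the proof of Theorem 5.2, we apply Proposition 5.1 with $\delta=1/2$, $\lambda=\Lambda$ and $\bar r=r=r(\rho)$, where $\rho$ is the desired price.

### A.1. Proofs of the results in Section 4

#### A.1.1. A general lower bound

Every class of estimators has $\kappa\gtrsim1$. Indeed, fix a box with $|m|=n$ and give its coefficients independent random signs and squared magnitude $2^{-n-2\gamma(n+1)}\asymp\varepsilon^2$. By (1) this prior is carried by $\mathcal H_\gamma$, and its Bayes risk is at least $c\varepsilon^22^n$.

The next lemma adapts the constrained risk argument of Brown and Low (1996) and Cai (2008). Below, $F$ is a random set of indices, independent of $U$, and $\nu^*$ is a uniformly chosen element of $F$.

**Lemma A.1.** *Let $\mathcal E$ be a class of pooling rules and let $0<\rho\le n^{b+2}$. Suppose that for every integer $r\in[n/2,n]$ there are numbers $K,\Gamma\ge1$ and a random set $F$ with the following properties. It has fixed cardinality, it always lies in some box with $|m|\le r$, and for every rule in $\mathcal E$,*

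$$
\max_\nu\mathbb P(\nu\in F)\le\frac1K,\qquad\mathbb E|F\cap N_{\nu^*}|\le\Gamma,\qquad|F|\log K\ge\rho\,2^r\,\Gamma .
$$

*Then $\kappa(\mathcal E)\gtrsim\rho$.*

*Proof.* We may assume that $\rho\ge4$. Take $r=r(\rho/4)$, and define $\sigma>0$ by $\sigma^2\varepsilon^2|F|=2^{-2\gamma(r+1)}$. By (1), $\theta=\sigma\varepsilon\mathbf 1_F$ belongs to $\mathcal H_\gamma$. The choice of $r$ gives $\sigma^2|F|<\rho2^r/2$. Since $|F|\le2^r$, we also have $\log K\ge4$. Hence

$$
\sigma^2\Gamma<\tfrac12\log K\le\log(K/2). \tag{4}
$$

Suppose that some rule has maximal risk at most $\sigma^2\varepsilon^2|F|/8$. Draw $(F,\nu^*,U)$. Generate the data from $\sigma\varepsilon\mathbf 1_F$ under $\mathbb P_1$ and from $\theta=0$ under $\mathbb P_0$. The risk bounds at these signals give

$$
\mathbb P_1(\hat\theta_{\nu^*}\ge\sigma\varepsilon/2)\ge\frac12,\qquad
\mathbb P_0(\hat\theta_{\nu^*}\ge\sigma\varepsilon/2)\le\frac1{K|F|}\sum_\nu\mathbb P_0(\hat\theta_\nu\ge\sigma\varepsilon/2)\le\frac1{2K}.
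$$

The event in question is determined by $(F,\nu^*,U,(y_\mu)_{\mu\in N_{\nu^*}})$. The Kullback–Leibler divergence between the two laws of this vector is $\frac{\sigma^2}2\mathbb E|F\cap N_{\nu^*}|$. By the data processing inequality it is at least $\frac12\log(2K)-\log2=\frac12\log(K/2)$. This contradicts (4). The maximal risk therefore exceeds $2^{-2\gamma(r+1)}/8$, and (3) completes the proof. ∎

#### A.1.2. Proofs of Theorems 4.1 and 4.2

*Lower bounds.* Let $d\ge n$, and identify subsets of $\{1,\dots,d\}$ with indices in $\{0,1\}^d$. Let $\mathcal C$ be a family of subsets of $\{1,\dots,r\}$, each of size at least $r/2$. Let $F$ be its image under a uniformly random injection into $\{1,\dots,d\}$, and let $A$ be the range of the injection. Then $F\subset B_{\mathbf 1_A}$, and we may take

$$
K=(d/n)^{r/2}, \tag{5}
$$

because $\mathbb P(T\subset A)\le(r/d)^{|T|}$.

For $\mathcal O$, let $\mathcal C$ consist of all sets of size at least $r/2$. Then $|F|\ge2^{r-1}$ and we may take $\Gamma=1$. For $\mathcal N$, let $\mathcal C$ consist of all sets of size $\lceil r/2\rceil$. Then $|F|\gtrsim2^r/\sqrt n$ and again $\Gamma=1$. Lemma A.1 gives both lower bounds.

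*Upper bounds.* If $d\le n-4\log n$, use the horizontal estimator with $r=n$ and $\beta=\lfloor\Lambda\rfloor$. Here $\Lambda(3/4)^{n-d}\le2n\cdot n^{-4\log(4/3)}\le2$, so the price is bounded.

If $d\ge2n$, then $\Lambda\asymp n\log(d/n)$. The horizontal estimator with $\beta=1$ has price $O(\Lambda)$. The exchange estimator with $p=0$, $M=1$ and $\beta=w=\lfloor\sqrt n\rfloor$ belongs to $\mathcal N$ and has price $O(\Lambda/\sqrt n)$. ∎

### A.2. Proofs of the results in Section 5

#### A.2.1. Proof of Lemma 5.1

Replacing $x$ by $x\mathbf 1\{Qx\le\eta\}$ can only decrease $Qx$. We may thus assume that $Qx\le\eta$ on the support of $x$.

As in Lubell (1966), take a uniformly random maximal chain $\emptyset=C_0\subset\dots\subset C_a=A$. It is a Markov chain. Let $\mathcal V_k$ be the space of functions of $C_k$, and let $P_k$ be conditional expectation given $C_k$. For $a/4\le k\le3a/4$, put $X_k=x(C_k)$. Let $Y_k$ be the orthogonal projection of $X_k$ onto $\mathcal V_{k-p}+\mathcal V_{k+p}$. Since this space contains the constants, $\mathbb EY_k=\mathbb EX_k$.

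*Step 1: the projection preserves distant inner products.* The variable $Y_k-X_k$ is a function of $(C_i)_{i\le k+p}$, and $P_{k+p}(Y_k-X_k)=0$. By the Markov property it is orthogonal to every function of $(C_i)_{i\ge k+p}$. Symmetrically, it is orthogonal to every function of $(C_i)_{i\le k-p}$. Therefore

$$
\langle Y_k,Y_{k'}\rangle=\langle X_k,Y_{k'}\rangle=\langle X_k,X_{k'}\rangle\qquad\text{if }k'-k>2p. \tag{6}
$$

*Step 2: a bound on its norm.* We claim that

$$
\|Y_k\|^2\le\langle X_k,(W^-+W^+)X_k\rangle . \tag{7}
$$

On $\mathcal V_k$, the operators $W^\pm=P_kP_{k\pm p}$ are positive semidefinite contractions. The matrix of $W^-W^+$ is invariant under permutations of $A$. Its $(T,T')$ entry thus depends only on $|T\cap T'|$, so the matrix is symmetric and $W^-$ and $W^+$ commute. Choose a common orthonormal eigenbasis $(\phi)$, with eigenvalues $\alpha_\pm=\alpha_\pm(\phi)\in[0,1]$.

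Let $g=g_-+g_+$ with $g_\pm\in\mathcal V_{k\pm p}$. For each sign, the vectors $P_{k\pm p}\phi$ are orthogonal and have squared norms $\alpha_\pm$. By Bessel's inequality we can write $\langle g_\pm,\phi\rangle=\sqrt{\alpha_\pm}\,c_\pm$ with $\sum_\phi c_\pm^2\le\|g_\pm\|^2$. The Markov property gives $\langle g_-,g_+\rangle=\langle P_kg_-,P_kg_+\rangle$. Hence

$$
\|g\|^2\ge\sum_\phi\Delta_\phi,\qquad\Delta_\phi=c_-^2+c_+^2+2\sqrt{\alpha_-\alpha_+}\,c_-c_+\ge0 .
$$

Since $|\alpha_-+\alpha_+-1|\le1$,

$$
(\alpha_-+\alpha_+)\Delta_\phi-\langle g,\phi\rangle^2=\alpha_+c_-^2+\alpha_-c_+^2+2\sqrt{\alpha_-\alpha_+}\,c_-c_+(\alpha_-+\alpha_+-1)\ge0 .
$$

The Cauchy–Schwarz inequality now gives $\langle X_k,g\rangle^2\le\langle X_k,(W^-+W^+)X_k\rangle\|g\|^2$. Taking $g=Y_k$ proves (7).

*Step 3: summation.* Let $\mathcal K$ be a set of layers that are congruent modulo $2p+1$ and lie in a window of $w$ consecutive integers. By (6), (7) and the nonnegativity of $x$,

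$$
\Big(\sum_{k\in\mathcal K}\mathbb EX_k\Big)^2\le\Big\|\sum_{k\in\mathcal K}Y_k\Big\|^2\le2\sum_{k\in\mathcal K}\mathbb E\big[X_k\,Qx(C_k)\big]\le2\eta\sum_{k\in\mathcal K}\mathbb EX_k .
$$

The sum of $\mathbb EX_k$ over a whole window is therefore at most $2(2p+1)\eta$. Finally, $\sum_Tx(T)=\sum_k\binom ak\mathbb EX_k$. Partition the integers into windows. By unimodality, the maxima of $\binom ak$ over these windows add up to at most $2^a/w+3\binom a{\lfloor a/2\rfloor}$. The lemma follows. ∎

#### A.2.2. Proof of Proposition 5.1

Fix $\theta\in H^s$, and write $m=m(r)$ and $B=B_m$. Put $z_\nu=\theta_\nu^2/\varepsilon^2$ and $z(D)=\sum_{\nu\in D}z_\nu$.

*Step 1: reduction to two error terms.* We use the inequality $\mathbb P(\chi_k^2>2k+3t)\le e^{-t}$, which follows from Lemma 1 of Laurent and Massart (2000). For $\nu\in\mathbb X_{\bar r}$, let $\Omega_\nu$ be the event that $\sum_{\mu\in D}\xi_\mu^2\le2|D|+9\lambda$ for every set $D$ tested in deciding on $\nu$. There are at most $3e^\lambda$ such sets, so $\mathbb P(\Omega_\nu^c)\le3e^{-2\lambda}$. On $\Omega_\nu$, the triangle inequality gives, for these sets,

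$$
D\text{ active}\ \Rightarrow\ z(D)>9\lambda,\qquad D\text{ inactive}\ \Rightarrow\ z(D)\le9(2|D|+9\lambda). \tag{8}
$$

If $\nu\in\mathbb X_{\bar r}$ is killed, its block is inactive and $y_\nu^2\le44\lambda\varepsilon^2$. The loss at $\nu$ is therefore always at most $\varepsilon^2(88\lambda+2\xi_\nu^2)$. By Cauchy–Schwarz, its expectation on $\Omega_\nu^c$ is at most $C\varepsilon^2e^{-\lambda}$. Also $|\mathbb X_{\bar r}|\le2^{\bar r}e^\Lambda\le2^re^\lambda$.

The coefficients killed outside $B$ cost at most $2^{-2\gamma r}$, and those kept inside $B$ cost at most $\varepsilon^22^r$. Thus the risk is at most $2^{-2\gamma r}+\varepsilon^2(C2^r+I+J)$, where

$$
I=\sum_{\nu\in B}z_\nu\,\mathbb P(\nu\text{ killed},\ \Omega_\nu),\qquad J=\sum_{\nu\in\mathbb X_{\bar r}\setminus B}\mathbb E\big[\xi_\nu^2\,\mathbf 1\{\nu\text{ kept},\ \Omega_\nu\}\big].
$$

*Step 2: horizontal blocks.* Each block lies inside or outside $B$. By (8), only blocks with $z(D)\le99\lambda$ contribute to $I$. For both estimators it follows that

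$$
I\le99\lambda\Big(2^r/\beta+\prod_u(m_u+1)\Big). \tag{9}
$$

Only blocks with $z(D)>9\lambda$ contribute to $J$ through condition (a). Their contribution is at most $\beta z(B^c)/(9\lambda)\le\varepsilon^{-2}2^{-2\gamma r}$.

For integers $j\ge1$ we have $j+1\le2^j(3/4)^{j-1}$. Applied to a vector of sum $r$ that dominates $m$, this gives $\prod_u(m_u+1)\le2^r(3/4)^{(r-d)_+}$. The bound for the horizontal estimator follows.

*Step 3: the term $I$ for the exchange estimator.* Let $a_1=\#\{u:m_u=1\}$. Since $j+1\le3^{j/2}$ for $j=0$ and $j\ge2$, we have $\prod_u(m_u+1)\le2^r(\sqrt3/2)^{r-a_1}$. If $a_1\le r/2$, then (9) already suffices, because $\lambda$ is at most polynomial in $n$.

Suppose that $a_1>r/2$. Except with probability $2e^{-cn}$, each $G_h$ contains at least $\delta n/6$ coordinates with $m_u=1$. Only indices with $z_\nu\le99\lambda$ contribute to $I$, so the exceptional splits contribute $O(2^r)$. Fix any other split.

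For each $h$, a box is partitioned into *$h$-cubes*. Two of its indices lie in the same $h$-cube if they differ only by changes between $0$ and $1$ in coordinates of $G_h$. The map $T_h$ identifies the $h$-cube of $\nu$ in $B$ with the subsets of

$$
A=\{u\in G_h:\ m_u\ge1,\ \nu_u\le1\}.
$$

Its dimension $a=|A|$ lies in $[\delta n/6,n]$. The set $N_\nu^h\cap B$ is contained in this cube, and its expected size is at most

$$
1+wM+\sum_{i=1}^pMn^{-p-i}n^{2i}\le4\lambda .
$$

If $\nu\in B$ is killed on $\Omega_\nu$, then by (8) one of the following holds for some $h$:

$$
|N_\nu^h|>2\bar L,\qquad|N_\nu^h\cap B|>8\lambda,\qquad z(N_\nu^h\cap B)\le225\lambda .
$$

By Chebyshev's inequality, the first two events have probability at most $1/(wM)$ each. They contribute $O(\lambda2^r/(wM))$ to $I$.

For the third event, work in one $h$-cube. Indices with $|T|\notin[a/4,3a/4]$ contribute at most $C\lambda2^ae^{-a/8}=O(2^a)$. Put $x(T)=z_\nu$ if $T=T_h(\nu)$ has size in $[a/4,3a/4]$ and $z_\nu\le99\lambda$. Put $x(T)=0$ otherwise.

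For $|T|=|T'|=k\in[a/4,3a/4]$ and $|T\setminus T'|=i\le p$, the matrix entry of $W^-$ is

$$
W^-(T,T')=\binom{k-i}{p-i}\Big/\Big[\binom kp\binom{a-k+p}p\Big]\le Cn^{-p-i}.
$$

The entry vanishes for $i>p$. The same bounds hold for $W^+$, by complementation. Since $M\le n^p$, we obtain $\pi_h(T,T')\ge cMQ(T,T')$ for all $T'$ in the cube, including $T'=T$.

Now use the exponential Markov inequality, the independence of the inclusions, and $e^{-t}\le1-t/2$ on $[0,1]$. They give

$$
\mathbb P\big(z(N_\nu^h\cap B)\le225\lambda\big)\le e^3\exp\Big(-\frac1{198\lambda}\sum_{T'}\pi_h(T,T')x(T')\Big)\le e^3e^{-cMQx(T)/\lambda}.
$$

By Lemma 5.1, and because $\sqrt a\ge cw$,

$$
\sum_Tx(T)e^{-cMQx(T)/\lambda}=\int_0^\infty e^{-t}\sum_Tx(T)\mathbf 1\Big\{Qx(T)\le\frac{t\lambda}{cM}\Big\}\,dt\le\frac{C\lambda2^a}{wM}.
$$

Summing over the cubes and over $h$ gives $I\le C2^r(1+\lambda/(wM))$.

*Step 4: the contribution of condition (b) to $J$.* Fix any split. By (8), an index kept through (b) on $\Omega_\nu$ satisfies $z(N_\nu^h)>9\lambda$ for both $h$. This last event is independent of the noise, so it suffices to sum its probability over $\nu\in\mathbb X_{\bar r}\setminus B$.

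For $\nu\notin B$, let $\tau(\nu)\ge1$ be the least integer $\tau$ with $\nu\in B_{m(r+\tau)}$. Some coordinate $u$ satisfies $\ell_u(\nu)>m_u(r+\tau(\nu)-1)$. Choose $h=h(\nu)$ with $u\notin G_h$. Moves in $G_h$ do not affect this coordinate, so

$$
\pi_{h(\nu)}(\nu,\mu)>0\quad\Longrightarrow\quad\tau(\mu)\ge\tau(\nu). \tag{10}
$$

Call $\nu$ *low* if $|T_h(\nu)|<a/2-\sqrt{a\tau(\nu)}$, where $h=h(\nu)$ and $a$ is the dimension of the $h$-cube of $\nu$ in $B_{m(r+\tau(\nu))}$. By Hoeffding's inequality, the number of low indices is at most $2\sum_{\tau\ge1}2^{r+\tau}e^{-2\tau}\le C2^r$.

By Markov's inequality, the remaining indices contribute at most

$$
\frac1{9\lambda}\sum_{\mu\notin B}z_\mu\deg(\mu),\qquad\deg(\mu)=\sum_{\nu\in\mathbb X_{\bar r}\setminus B,\ \nu\text{ not low}}\pi_{h(\nu)}(\nu,\mu). \tag{11}
$$

Fix $\mu$ and $h$, and write $\tau=\tau(\mu)$. By (10), every contributing $\nu$ with $h(\nu)=h$ lies in the $h$-cube of $\mu$ in $B_{m(r+\tau)}$. This cube has dimension $a\le n+\tau$. The index $\nu=\mu$ contributes at most one. The $(i,i)$-moves contribute at most

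$$
\sum_{i=1}^pMn^{-p-i}a^{2i}\le2M(1+\tau)^{2p}.
$$

For an $(i,0)$-move we have $\ell(\mu)\le\ell(\nu)$, so (10) forces $\tau(\nu)=\tau$. The size $k=|T_h(\nu)|=|T_h(\mu)|+i$ must then satisfy both $k\ge a/2-\sqrt{a\tau}$ and $k\ge\delta n/24$. Since $i\le\sqrt n$, the $(i,0)$-moves for a given $i$ contribute at most

$$
M\frac{\binom{a-k+i}i}{\binom ki}\le M\Big(1+\frac{2\sqrt{a\tau}+2i}{k-i}\Big)^i\le M\exp\Big(C\Big(1+\sqrt\tau+\frac\tau{\sqrt n}\Big)\Big)\le CM2^{\gamma\tau}
$$

for large $n$. Altogether, $\deg(\mu)\le CwM2^{\gamma\tau}\le C\lambda2^{\gamma\tau}$.

The definition of $H^s$ gives $\sum_{\tau(\mu)=\tau}z_\mu\le\varepsilon^{-2}2^{-2\gamma(r+\tau-1)}$. Hence (11) is at most $C\varepsilon^{-2}2^{-2\gamma r}$. With Step 2 we get $J\le C(2^r+\varepsilon^{-2}2^{-2\gamma r})$, which completes the proof. ∎

#### A.2.3. Proofs of Theorem 5.1 and Corollary 5.1

Write $L'=n^{q+1/2}\max(1,nL/d^{q+1})$, so that $L_{\rm eff}=\min(L,L')$.

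*Upper bound.* Put $E_0=\min(L_{\rm eff},\lambda)$, $E=E_0/17$ and $\rho=\lambda/E_0\asymp1+\lambda/L_{\rm eff}$. If $E<1$, the horizontal estimator with $\beta=1$ has price $O(\lambda)=O(\rho)$. Otherwise take

$$
\beta=\lfloor E\rfloor,\qquad w=\lfloor\min(E,\sqrt n)\rfloor,\qquad M=\max(1,E/\sqrt n),
$$

so that $\beta$ and $wM$ lie in $[E/2,E]$. If $M=1$, take $p=0$. If $M>1$, let $p$ be the least integer with $17M\le n^p$. Then $p\le b+3$, because $17M\le\lambda$.

We claim that $17M(d/n)^p\le L$. This is clear when $M=1$. When $M>1$, we have

$$
17M\le L'/\sqrt n=\max\big(n^q,L(n/d)^{q+1}\big)\le n^{q+1},
$$

so $p\le q+1$. If $p\le q$, then $17M(d/n)^p\le d^p\le L$. If $p=q+1$, then $17M>n^q$, and hence $17M\le L(n/d)^{q+1}$. This proves the claim.

It follows that $\beta+4\bar L\le L$. Proposition 5.1 and (3) show that the exchange estimator has price $O(\rho)$. Letting $L$ grow also proves the statement about all estimators.

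*The lower bound $\Lambda/L$.* Draw $m$ uniformly among the vectors with $|m|=r$. For fixed $m$ and $\nu$ uniform in $B_m$,

$$
\mathbb E\big(r-|\ell(\nu)|\big)=\sum_u(1-2^{-m_u})\le\min(d,r/2).
$$

At least a third of $B_m$ therefore satisfies $r-|\ell(\nu)|\le r'$, where $r'=\lfloor\min(3d/2,3r/4)\rfloor$. Let $F$ consist of $\lceil2^r/3\rceil$ such indices. Counting the vectors $m\ge\ell(\nu)$ shows that we may take

$$
K=\frac{\binom{r+d-1}{d-1}}{\binom{r'+d-1}{d-1}}=\prod_{i=1}^{d-1}\frac{r+i}{r'+i}=\prod_{i=r'+1}^r\frac{d-1+i}i .
$$

If $d\le r/10$, the first product is at least $(2r/(5d))^{d-1}$. Otherwise the second is at least $(1+(d-1)/r)^{r/4}$. In both cases $\log K\gtrsim\Lambda$. Lemma A.1 with $\Gamma=L$ gives $\kappa(\mathcal P_L)\gtrsim\Lambda/L$.

*The lower bound $\Lambda/L'$.* If $d<2n$, then $L'\ge L$ for $q=0$, and $L'\ge n^{3/2}\ge\Lambda$ for $q\ge1$. If $q\ge b+2$, then again $L'\ge\Lambda$. In these cases the bounds already proved suffice. Assume therefore that $d\ge2n$ and $q<b+2$.

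We use the construction of Graham and Sloane (1980). Let $k=\lceil r/2\rceil$, and choose a prime in $(r,2r]$. Classify the $k$-subsets $T$ of $\{1,\dots,r\}$ by the power sums $\sum_{u\in T}u^i$, $1\le i\le q$, modulo this prime. The largest class $\mathcal C$ has at least $\binom rk(2r)^{-q}\gtrsim2^rn^{-q-1/2}$ members. Distinct members satisfy $|T\setminus T'|\ge q+1$. Otherwise Newton's identities would show that the disjoint sets $T\setminus T'$ and $T'\setminus T$ are the roots of the same polynomial modulo the prime.

Build $F$ and $A$ from $\mathcal C$ as in A.1.2. By (5), $\log K\gtrsim\Lambda$. Condition on $\nu^*=T$, and consider a set $T'\ne T$ that can belong to $F$. Remove from $T'$ any $q$ elements of $T'\setminus T$, and call the result $S$.

The set $S$ still has an element outside $T$, so $\mathbb P(S\subset A\mid\nu^*=T)\le n/d$. At most one member of $F$ contains $S$, because $|S|=k-q$. By symmetry, all sets obtained by adding to $S$ exactly $q$ elements outside $T\cup S$ are equally likely to belong to $F$. There are at least $\binom{d-n}q\gtrsim d^q$ of them, and $T'$ is one. Hence

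$$
\mathbb P(T'\in F\mid\nu^*=T)\le Cn/d^{q+1}.
$$

We may thus take $\Gamma=1+CnL/d^{q+1}$, and Lemma A.1 gives $\kappa(\mathcal P_L)\gtrsim\Lambda/L'$. This proves the theorem.

*The corollary.* The minimax rate is attained exactly when $\Lambda=O(L_{\rm eff})$. If $d\le n^{3/2}$, then $L'\ge\min(L,\Lambda)$, which gives the first case. Otherwise $\Lambda\asymp n\log d$, and

$$
L'=\max(n^{1/2},n^{3/2}L/d)\ \text{ for }L<d,\qquad L'=\max(n^{3/2},n^{5/2}L/d^2)\ \text{ for }d\le L<d^2,
$$

while $L'\ge n^{5/2}$ for $L\ge d^2$. Solving $\min(L,L')\gtrsim n\log d$ gives the other two cases. ∎

#### A.2.4. Proof of Theorem 5.2

Take $\bar r=n$, $\lambda=\Lambda+n$ and $\delta=(1+2\gamma_0)/(2+4\gamma_1)$. Choose the other parameters and $\rho$ as in A.2.3. The resulting rule does not depend on $\gamma$.

For $\gamma\in[\gamma_0,\gamma_1]$, the integer $r=r(\rho)$ computed from $\gamma$ equals $n(1+2\gamma_0)/(1+2\gamma)+O(\log n)$ and is at most $n$. It therefore lies in $[\delta n,n]$, and Proposition 5.1 gives the upper bound.

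If $d\ge n$, then $\Lambda+n\asymp\Lambda$. Changing $n$ by a bounded factor changes $1+\Lambda/L_{\rm eff}$ by a bounded factor, because only bounded values of $q$ matter. Theorem 5.1, applied at $\gamma$ with $b+1$ in place of $b$, gives the matching lower bound. ∎
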